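# The size of near-optimal transport plans with connectivity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under the strict connectivity constraints of Cazals and Mazauric, every connected set of nodes of a *supply* graph $G$ must send its flow to a connected set of nodes of a *demand* graph $G'$. Their approximation scheme achieves this by putting flow on all pairs of nodes. We study how few pairs suffice, for each given pair of graphs and in the worst case over positive supplies and demands of equal total. In this abstract $G$ has bounded degree, $G'$ is connected, and polylogarithmic factors are ignored. We obtain three results.

First, if cost is disregarded, the number of pairs needed is an explicit quantity $\Phi$ that combines the separators of $G$ with the packings of $G'$. Second, suppose that the supply nodes are placed on nodes of $G'$ and that the cost is a fixed power $q\ge1$ of the distance in $G'$. We give a randomized polynomial time algorithm that meets all supplies, demands and connectivity constraints exactly. Its cost is within a factor $1+\varepsilon$ of the *unconstrained* optimum, plus an arbitrarily small additive term. It uses $(\Phi+\Lambda)/\varepsilon$ pairs, where $\Lambda$ is the total length in $G'$ of the edges of $G$, and both $\Phi$ and $\Lambda$ are necessary. For the earth mover distance on a single $n$-node graph, this gives $n/\varepsilon$ pairs on graphs of bounded treewidth, on grids and on vertex-transitive graphs. Third, we show the limits of such guarantees. On the square grid the exact trade-off is $n\min(1/\varepsilon,\sqrt n)$, and the least number of pairs for an individual instance is NP-hard to approximate within an almost linear factor.

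**Key-words:** Optimal transportation, connectivity constraints, transport size, approximation scheme, graph separators

## 1 Introduction

The earth mover distance (`EMD`) compares two distributions by the cost of the cheapest plan carrying one onto the other [18]. This linear program has a sparse solution: with $n$ supply nodes and $m$ demand nodes, fewer than $n+m$ pairs carry flow. When the nodes are the vertices of two graphs, however, such a plan may send neighbors to distant places. Cazals and Mazauric [9] therefore required that connected sets be sent to connected sets, and bounded the *size* of the plan, that is, the number of pairs carrying flow. They proved NP-hardness, and gave an approximation scheme whose plans have size $nm$. They asked how many edges must be added to an optimal plan to make it admissible. Their experiments also showed that cost and connectivity can compete.

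In this work, we show that for distance costs on bounded degree graphs, this competition almost disappears once a relative error $\varepsilon$ is allowed. Consider `EMD` on a connected graph with $n$ nodes and maximum degree $\Delta$. Let $\sigma$ be the size that connectivity alone can force on this graph, for the worst supplies and demands and with no regard to cost. We compute connected plans of nearly optimal cost and of size

$$O\big(\Delta\,\sigma\,\varepsilon^{-1}\log^{7/2}n\big).$$

We also determine $\sigma$ up to a factor $O(\Delta\log^2 n)$, and both results extend to two different graphs. The error $\varepsilon$ is essential. On the square grid, it may be necessary to add $\Omega(n^{3/2})$ edges to every optimal plan, whereas a nearly linear size suffices for each fixed $\varepsilon>0$.

A continuous counterpart is known for the quadratic Euclidean cost. There, optimal maps are monotone [7], and hence locally of bounded variation [2]. That argument relies on Euclidean convexity and does not apply to graph metrics. On the discrete side, laying out a graph in a grid with small total edge length is a classical problem [13, 12]. Assignment costs and capacities appear in balanced and capacitated metric labeling. The algorithm of [17] treats the uniform metric and exceeds the capacities, and the approximation of the cost in [4] needs a fixed number of labels. Here the metric is that of an arbitrary connected graph, and the marginals are met exactly.

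We use several standard tools: layouts by recursive separators [16, 6], hierarchies of nets [14], the random partitions of [8], and the clustering of long moves familiar from geometric transportation [1]. Our separation numbers are close in spirit to the separation profile of [5]. The new ingredients are the formula for the size, and an exchange step which assigns the long moves of each scale to an initial segment of one fixed order of the supply nodes.

**Paper overview and contributions.** Section 2 defines the sizes under study and the quantity $\Phi$. Section 3 gives the lower bounds and the hardness result. Section 4 proves the formula (Theorem 1) and the approximation scheme (Theorem 2), which is our main result. Section 5 applies them to several classes of graphs. All proofs are in the appendix.

## 2 Problem formulation and models

We first recall the constraints and describe the costs, and then define the quantities to be estimated.

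### 2.1 Pre-requisites

**Notations.** The supply graph $G=(V,E)$ has $n$ nodes and degrees at most $\Delta$, with $\Delta\ge1$. The demand graph $G'=(V',E')$ is connected and has $m\ge2$ nodes. We set $N=n+m$, and write $d(y,z)$ for the number of edges of a shortest path in $G'$. The supplies $X_v$ and the demands $Y_y$ are positive rationals with equal totals. The costs $c_{v,y}$ are nonnegative, and are rational in statements about running time.

A *plan* is a nonnegative matrix $f$ with row sums $X_v$ and column sums $Y_y$. Its cost is $\sum f_{v,y}c_{v,y}$, and its *size* is its number of positive entries. The least cost of a plan is $C_{\rm EMD}$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log N$.

**Connectivity constraints.** A set of nodes is called connected if it induces a connected subgraph.

**Definition 1.** *(Envelopes and connected plans)* An *envelope* of a plan $f$ is a family $(S_v)_{v\in V}$ of connected subsets of $V'$ such that:

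- $y\in S_v$ whenever $f_{v,y}>0$;
- $S_u\cup S_v$ is connected for every $uv\in E$.

Its size is $\sum_v|S_v|$. The plan is *connected* if the sets $S_v=\{y:f_{v,y}>0\}$ form an envelope.

Connected plans are those satisfying the strict connectivity constraints of [9]. For such a plan, the *image* $\bigcup_{v\in U}S_v$ of every connected set $U\subseteq V$ is connected. An envelope describes edges to be added to a plan. The next lemma is a sparse version of the perturbation in [9, Lemma 7].

**Lemma 1.** *Given a plan $f$, an envelope of size $M$ and $\eta>0$, one can compute in polynomial time a connected plan of size at most $M+2m$ whose cost exceeds that of $f$ by at most $\eta$.*

**Costs.** A *position map* $p:V\to V'$ places each supply node in the demand graph. We define the *length* of a pair and the total length of the supply edges by

$$\ell(v,y)=d(p(v),y),\qquad \Lambda=\sum_{uv\in E}d(p(u),p(v)).$$

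**Definition 2.** *(Regular costs)* Let $q,L\ge1$. The costs are *$(L,q)$-regular* for $p$ if, for all $u,v\in V$ and $y,z\in V'$,

$$c_{v,y}\ge\ell(v,y)^q, \tag{1}$$

$$|c_{u,y}-c_{v,z}|\le L\,\max\{1,\ell(u,y),\ell(v,z)\}^{q-1}\,\big(1+d(p(u),p(v))+d(y,z)\big). \tag{2}$$

The exponent $q$ is fixed throughout, and constants may depend on it. The costs $c=\ell^q$ are $(q,q)$-regular. The earth mover distance on a single graph is the case $G=G'$, $p={\rm id}$, $c=d$. Section 5.3 treats Euclidean costs.

### 2.2 The sizes $\sigma$ and $\sigma_\varepsilon$

**Definition 3.** *(Worst-case sizes)* We denote by $\sigma$ the least $M$ such that all supplies and demands admit a connected plan of size at most $M$. For given costs and $\varepsilon\ge0$, we denote by $\sigma_\varepsilon$ the least $M$ such that all supplies and demands admit, for every $\eta>0$, a connected plan of size at most $M$ and cost at most $(1+\varepsilon)C_{\rm EMD}+\eta$.

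Clearly $\sigma\le\sigma_\varepsilon\le nm$. The term $\eta$ is needed because connecting a plan of cost zero may require pairs of positive cost. When $\varepsilon$ and $C_{\rm EMD}$ are positive, it can be absorbed by doubling $\varepsilon$.

**Definition 4.** *(Separation numbers and packing radii)* Let $2\le k\le m$.

- $s_k$ is the least $s$ with the following property. For all nonnegative weights on $V$ of total $1$, one can delete at most $s$ nodes of $G$ so that every remaining component has weight at most $1/k$.
- $R_k$ is the largest $R$ such that $G'$ has $k$ nodes at pairwise distances at least $R$.

We set
$$\Phi=n+m+\max_{2\le k\le m}s_kR_k. \tag{3}$$

Note that $R_2$ is the diameter of $G'$. Also, a closed walk of length $2(m-1)$ visits all of $V'$, so that

$$kR_k\le 2m. \tag{4}$$

## 3 Connected plans cannot be too sparse

We first give two lower bounds valid for every pair of graphs (Section 3.1). We then show that accuracy has a price on the grid (Section 3.2), and that individual instances are hard (Section 3.3).

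### 3.1 Lower bounds for every pair of graphs

If the demand sits on $k$ distant nodes, then a separator of $G$ must be stretched across the gaps between them.

**Lemma 2.** $\sigma\ge\Phi/4$.

If the demand sits at the positions of the supply nodes, then a cheap plan must follow the position map.

**Lemma 3.** *For the costs $c=\ell^q$ and every $\varepsilon\ge0$, we have $\sigma_\varepsilon\ge\Lambda/\Delta$.*

### 3.2 Exact optimality is expensive

**Lemma 4.** *Let $G=G'$ be the $\sqrt n\times\sqrt n$ grid, with $c=d$. For $0\le\varepsilon\le1$, we have $\sigma_\varepsilon=\Omega(n\min\{1/\varepsilon,\sqrt n\})$. Moreover, for some supplies and demands, every envelope of every optimal plan has size $\Omega(n^{3/2})$.*

### 3.3 Hardness of approximation for individual instances

The guarantees of Section 4 are relative to the worst supplies and demands on the given graphs. The following lemma shows that they cannot be made relative to the given supplies and demands. Its proof adapts the usual reduction from 3-Partition to balanced partitioning [3, 12].

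**Lemma 5.** *For every fixed $\gamma>0$, it is NP-hard to approximate the least size of a connected plan within a factor $N^{1-\gamma}$, even if $G$ has bounded degree and $G'$ is a path.*

## 4 Polynomial time algorithms

We first order the nodes of the two graphs (Section 4.1). Matching the masses in these orders settles the problem without costs (Section 4.2). We then use the same orders at every scale to obtain the approximation scheme (Section 4.3).

### 4.1 Two orders and a random partition

Given an order $\prec$ on $V$, an edge $uv$ with $u\prec v$ *spans* a set $Z\subseteq V$ if $u\preceq x\preceq v$ for some $x\in Z$. Let $w_k$ be the largest number of edges spanning a set of at most $k$ nodes.

**Lemma 6.** *Some order on $V$ satisfies $w_k=O(\Delta s_k\log N)$ for all $2\le k\le m$. An order with $w_k=O(\Delta s_k\log^{3/2}N)$ for all these $k$ can be found with high probability in polynomial time.*

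On the demand side, let $h=\lfloor\log_2R_2\rfloor$.

**Lemma 7.** *One can compute in polynomial time an order on $V'$, sets $P_0\supseteq\dots\supseteq P_{h+1}$, and nested partitions of $V'$ into* cells *of levels $0,\dots,h+1$, such that:*

- *the cells of level $0$ are single nodes, and $V'$ is the only cell of level $h+1$;*
- *there are $|P_j|$ cells of level $j$, and each is an interval of the order, of diameter less than $2^{j+2}$;*
- *the nodes of $P_j$ are at pairwise distances at least $2^j$, and every node is within distance $2^{j+1}$ of $P_j$.*

Set $k_j=\max\{2,|P_j|\}$, so that $R_{k_j}\ge2^j$ for $j\le h$. By Eq. (4) and Lemma 6, there is a number $W=O(\Delta\Phi\log^{3/2}N)$ such that

$$|E|+N\le W\qquad\text{and}\qquad (k_j+w_{k_j})\,2^j\le W\quad(0\le j\le h). \tag{5}$$

With the first order of Lemma 6, one may take $W=O(\Delta\Phi\log N)$.

We also need the partitions of Călinescu, Karloff and Rabani [8].

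**Lemma 8.** *Let $r>0$, and let every node of $G'$ be within distance $r$ of a set $P\subseteq V'$. One can sample in polynomial time a partition of $V'$ into at most $|P|$ parts, each contained in a ball of radius $2r$, which separates any two nodes $y,z$ with probability at most $(1+\ln m)\,d(y,z)/r$.*

### 4.2 Connectivity alone

**Tokens and links.** We scale the supplies and demands to integers and regard them as unit *tokens*. On each side, the tokens are ordered according to their nodes, so that the tokens of one node are consecutive. An integral plan is then a matching between supply tokens and demand tokens. We write $f(\tau)\in V'$ for the destination of the supply token $\tau$. The algorithms only store numbers of tokens.

A *link* is a pair $\tau\prec\tau'$ of supply tokens of one of two kinds:

- two consecutive tokens of the same node;
- the last tokens of the two ends of an edge of $G$.

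Its *stretch* is $d(f(\tau),f(\tau'))$. It *straddles* a token $\xi$ if $\tau\preceq\xi\prec\tau'$.

**Lemma 9.** *(i) A matching whose links have total stretch $T$ has an envelope of size at most $n+T$. (ii) At most $k+w_k$ links straddle some token of a given set of $k$ tokens.*

Matching all the tokens in order gives the formula for $\sigma$.

**Theorem 1.** *For every supply graph of maximum degree at most $\Delta$ and every connected demand graph,*
$$\Phi/4\le\sigma=O(\Delta\,\Phi\log^2N).$$

### 4.3 An approximation scheme with sparse plans

Algorithm 1 starts from an optimal plan and ships it in stages, from the longest pairs to the shortest.

**Variables of Algorithm 1.** The matching $g$ pairs the *residual* tokens, which are those not yet shipped. The threshold $D$ bounds the lengths of its pairs. The precision $\delta$ is the largest power of two not exceeding $\varepsilon/(40\cdot8^qL)$. At each stage, $V'$ is partitioned at random into *zones*, and a token of $v\in V$ belongs to the zone of $p(v)$.

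---

**Algorithm 1** Approximation scheme for connected plans.

**Require:** $G$, $G'$, $X$, $Y$, $c$, $p$, $L$, $\varepsilon$, $\eta$.

1. Compute the orders of Lemmas 6 and 7. Let $g$ be an integral optimal plan for `EMD`, and set $D:=R_2$.
2. **while** $\delta D\ge1$ **do**
   - **(a) Partition.** Set $i:=\lfloor\log_2(\delta D)\rfloor$. Draw the zones by Lemma 8, with $P=P_i$ and $r=2^{i+1}$.
   - **(b) Select.** Call a pair of $g$ *long* if its length exceeds $D/2$, and call its demand token *due*. If a zone $Q$ contains the supply tokens of $a_Q$ long pairs, *select* the first $a_Q$ residual supply tokens of $Q$.
   - **(c) Exchange.** In each zone, some selected tokens are not in long pairs. Hand their partners over to the unselected tokens that are in long pairs, which are equally many.
   - **(d) Sparsify.** Let $z_{Q,B}$ be the number of long pairs of step (b) that go from zone $Q$ to the level $i$ cell $B$. If $z_{Q,B}>0$, let $c_{Q,B}$ be the cost of one of them. Compute a basic optimal solution $z'$ of the transportation problem with the marginals of $z$ and the costs $c_{Q,B}$, restricted to the support of $z$.
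   - **(e) Ship.** Cut the ordered list of selected tokens of each zone $Q$ into consecutive *runs* of sizes $z'_{Q,B}$. Do the same with the due tokens of each cell $B$. For each $(Q,B)$, match the two runs in order. These pairs are final, and their tokens leave $g$.
   - **(f)** Set $D:=3D/4$.
3. Ship the residual tokens by a basic optimal plan restricted to the support of $g$. In this step, make the tokens of a node that share a destination consecutive.
4. **return** the connected plan given by Lemma 9(i) and Lemma 1.

---

**Core of Algorithm 1.** In an optimal plan, long and short pairs may start from interleaved nodes, which stretches many links. After step (c), the long moves of a zone start from an initial segment of its residual tokens. After step (d), these segments split into at most $2k_i$ runs in total. A link inside a zone can then have a large stretch only if it straddles one of a few tokens, and Eq. (5) pays for such links. The exchange alters no more short pairs than there are long pairs, so its cost is a small fraction of the cost shipped at that stage. For this reason the relative errors of the stages do not add up.

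**Theorem 2.** *Let $G$ have maximum degree at most $\Delta$, let $G'$ be connected, and let the costs be $(L,q)$-regular for a given position map. For all positive supplies and demands of equal total, $0<\varepsilon\le1$ and $\eta>0$, Algorithm 1 runs in polynomial time and returns a connected plan of cost at most $(1+\varepsilon)C_{\rm EMD}+\eta$. With probability at least $1/2$, its size is*

$$O\Big(\Delta\,\Phi\,\log^{5/2}N\,\big(\log N+L/\varepsilon\big)+(L/\varepsilon)\,\Lambda\log^2N\Big).$$

In the terms of [9], this is an approximation scheme for `EMD-FCC` with strict constraints and full flow. It applies as soon as the size budget reaches the above bound, instead of $nm$. Lemmas 2 and 3 show that the bound is nearly the best possible.

**Corollary 1.** *(i) For bounded $\Delta$, costs $c=\ell^q$ and fixed $0<\varepsilon\le1$, we have $\sigma_\varepsilon=\tilde\Theta(\Phi+\Lambda)$.*

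*(ii) For $G=G'$, costs $c=d^q$ and $0<\varepsilon\le1$, we have*
$$\sigma\le\sigma_\varepsilon=O\big(\Delta\,\sigma\,\varepsilon^{-1}\log^{7/2}N\big).$$

## 5 Applications

### 5.1 Classes of graphs

A connected graph is *$\kappa$-homogeneous* if any two balls of the same radius have cardinalities within a factor $\kappa$. Vertex-transitive graphs are $1$-homogeneous. Cubic grids of fixed dimension are $O(1)$-homogeneous.

**Lemma 10.**

- *If $G$ has treewidth $t$, then $\Phi=O(n+(t+1)m)$.*
- *If $G$ is planar, then $\Phi=O(n+m\sqrt n)$.*
- *If $G=G'$ is $\kappa$-homogeneous, then $\Phi=O(\Delta\kappa\,n\log^2n)$.*

**Corollary 2.** *Let $G=G'$ have bounded degree, let $c=d^q$, and let $0<\varepsilon\le1$. With probability at least $1/2$, Algorithm 1 returns a plan of size $\tilde O(n/\varepsilon)$ if $G$ has bounded treewidth, is vertex-transitive, or is a cubic grid of fixed dimension. The bound is $\tilde O(n^{3/2}/\varepsilon)$ if $G$ is planar.*

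The exponent $3/2$ is optimal. A square grid with a pendant path of the same number of nodes has $s_2=\Omega(\sqrt n)$ and $R_2=\Omega(n)$, so Lemma 2 applies. Replacing the grid by an expander gives $\sigma=\Omega(n^2)$.

### 5.2 The trade-off on the square grid

**Corollary 3.** *For the earth mover distance on the $\sqrt n\times\sqrt n$ grid with its graph metric, and for all $0\le\varepsilon\le1$,*
$$\sigma_\varepsilon=\tilde\Theta\big(n\min\{1/\varepsilon,\sqrt n\}\big).$$

### 5.3 Euclidean costs

Let $G'$ be the unit grid of a box with integer corners in a fixed dimension. Let $G$ be any graph whose nodes are points of this box, and let $p(v)$ be a grid node nearest to $v$. Then $\|v-p(v)\|=O(1)$ and $\|v-y\|\ge\|p(v)-y\|/2$, and $d$ is comparable to the Euclidean distance. Hence a constant multiple of $\|v-y\|^q$ is $(O(1),q)$-regular. Theorem 2 applies, with $\Lambda$ at most a constant times the sum of $|E|$ and the total Euclidean length of the edges of $G$. This covers the Euclidean earth mover distance and the quadratic cost.

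## 6 Conclusion

For a supply graph of bounded degree and distance costs, we have determined up to polylogarithmic factors the worst-case size of nearly optimal connected plans, for every fixed accuracy and every connected demand graph. This size can be attained in polynomial time with exact marginals. On a single graph, it is essentially the size that connectivity forces by itself.

Three questions remain open. The first is the right power of the logarithm. The second is the case of large degrees, where our bounds differ by a polynomial in $\Delta$. The third is the extension to partial transport and to the other distance warping functions of [9], which we have not treated.

## 7 Appendix

### 7.1 Proof for the model – section 2

*Proof of Lemma 1.* Consider the bipartite graph of the pairs with positive flow. It has no isolated node. We first make it connected.

Suppose that it has $t\ge2$ components, and pick a pair $(v_j,y_j)$ with positive flow in each. Number these pairs in the order in which a closed walk of length $2(m-1)$ through all of $V'$ first visits the nodes $y_j$. With indices modulo $t$, we have $\sum_jd(y_j,y_{j+1})\le2m$. For each $j$, move the same amount $\theta$ of flow from $(v_j,y_j)$ to $(v_j,y_{j+1})$, where $\theta>0$ is less than every positive entry of $f$. Add a shortest path from $y_j$ to $y_{j+1}$ to $S_{v_j}$. The marginals are unchanged, the sets still form an envelope, their size has grown by at most $2m$, and the support is now connected.

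Each pair $(v,y)$ with $y\in S_v$ and zero flow now closes an even cycle with pairs of the support. Add and subtract $\theta'$ alternately along this cycle, adding on $(v,y)$, and do so for all such pairs. If $2nm\theta'$ is at most the least positive entry, no positive entry vanishes. The support is then exactly the envelope. The cost changes by at most $2m\theta\max c+Nnm\theta'\max c$. This is at most $\eta$ for suitable $\theta,\theta'$ of polynomial bit length. □

### 7.2 Proofs for lower bounds – section 3

*Proof of Lemma 2.* Every plan has size at least $\max\{n,m\}$. It therefore suffices to prove $\sigma\ge s_kR_k/2$ for each $k$.

By the definition of $s_k$, there are weights of total $1$ for which deleting any set of fewer than $s_k$ nodes leaves a component of weight more than $1/k$. There are finitely many such sets. Hence, after a small perturbation, we get positive rational supplies of total $1$ and $\theta>0$ for which each such set leaves a component of supply more than $1/k+\theta$. Let $P$ consist of $k$ nodes of $G'$ at pairwise distances at least $R=R_k$. Choose positive demands of total $1$, at most $1/k$ on each node of $P$, and at most $\theta$ in total outside $P$.

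Consider a connected plan. For $0\le t\le\lfloor R/2\rfloor$, let $A_t$ be the set of nodes at distance exactly $t$ from $P$, and let $Z_t=\{v:S_v\cap A_t\ne\emptyset\}$. A path between two nodes of $P$ contains a node at distance $\lfloor R/2\rfloor$ from its origin, and this node lies in $A_{\lfloor R/2\rfloor}$. So the path meets every $A_t$.

The image of a component of $G-Z_t$ is connected and avoids $A_t$. It thus contains at most one node of $P$, and the component has supply at most $1/k+\theta$. It follows that $|Z_t|\ge s_k$. The sets $A_t$ are disjoint, so the plan has size at least $\sum_t|Z_t|\ge s_kR/2$. □

*Proof of Lemma 3.* Take $X_v=1+\theta m/n$ and $Y_y=|p^{-1}(y)|+\theta$. Then $C_{\rm EMD}\le\theta m^{q+1}$. For small $\theta$ and $\eta$, a connected plan of cost at most $(1+\varepsilon)C_{\rm EMD}+\eta$ has cost less than $1$. This forces $p(v)\in S_v$ for all $v$. For $uv\in E$, the set $S_u\cup S_v$ is connected, so $|S_u|+|S_v|\ge d(p(u),p(v))$. Summing over the edges gives $\Delta\sum_v|S_v|\ge\Lambda$. □

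*Proof of Lemma 4.* We may assume that $n$ is large. Number the columns from $0$, and set
$$a=\lfloor(\sqrt n-1)/3\rfloor,\qquad \beta=\lfloor200a\varepsilon\rfloor+1,\qquad b=\lfloor\sqrt n/(2\beta)\rfloor.$$
If $b=0$, then $\varepsilon=\Omega(1)$, and the bound $\sigma_\varepsilon\ge n$ suffices. Otherwise, divide the first $2b\beta$ rows into $2b$ *bands* of $\beta$ consecutive rows.

In each of these rows, the nodes of columns $0,\dots,a-1$ are *sources* of supply $1$. Each of these rows also has one *sink* of demand $a$. It lies in column $a$ in the odd bands, and in column $3a$ in the even bands. Finally, add $1/(2n)$ to the supply and to the demand of every node.

Sending each source to the sink of its row costs $C_0\le6a^2b\beta$. This number is the sum over the nodes of the column index times the demand minus the supply. Hence every plan has horizontal cost at least $C_0$, and $C_{\rm EMD}=C_0$. Consider a connected plan of cost at most $(1+\varepsilon)C_0+1/100$. Its vertical cost is at most $6a^2b\beta\varepsilon+1/100$.

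A *strip* is the set of sources in one column and one band. It is *bad* if it sends no flow to the sinks of its own band. The nodes other than sinks absorb at most $1/2$ in total, so each source of a bad strip sends at least $1/2$ to other bands. The vertical cost of a bad strip is therefore at least
$$\tfrac12\sum_{j=1}^\beta\min\{j,\beta+1-j\}\ge\beta^2/8.$$
So there are at most $48a^2b\varepsilon/\beta+8/100\le ab/2$ bad strips.

Pair each strip of an odd band with the strip of the next band in the same column. At least $ab/2$ of these $ab$ disjoint pairs contain no bad strip. Such a pair is a connected set whose image meets the columns $a$ and $3a$, so it contributes at least $2a$ to the size. The size is thus at least $a^2b=\Omega(n\min\{1/\varepsilon,\sqrt n\})$.

For the last statement, take $\varepsilon=0$ and apply Lemma 1 to an envelope of an optimal plan. □

*Proof of Lemma 5.* In 3-Partition, we are given positive integers $a_1,\dots,a_{3b}\le A$ of sum $s=bA$, with $b\ge2$, and must split them into $b$ groups of sum $A$. The problem is NP-hard with numbers in unary [11].

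Let $t=\Theta(s^{\lceil3/\gamma\rceil})$. We use an explicit expander of bounded degree with $t$ nodes [15]. For some constant $K$, deleting any $x\le t/K$ of its nodes leaves a component with at least $t-Kx$ nodes.

The graph $G$ consists of $3b$ copies of the expander and one isolated node. Each node of copy $j$ has supply $a_j/t$, and the isolated node has supply $1/4$. The graph $G'$ is a path on which $b$ *sinks* of demand $A$ are spaced $t$ apart, with sinks at both ends. The other nodes share a total demand of $1/4$ equally. Thus $N=O(bt)$.

If the partition exists, send each copy to the sink of its group, and the isolated node to all the other nodes. This plan has an envelope of size at most $N$, so Lemma 1 gives a connected plan of size at most $3N$.

Conversely, consider a connected plan of size $M\le t(t-1)/(4KA)$. In each gap between consecutive sinks, choose a node that receives flow from the fewest supply nodes. Let $Z$ be the set of supply nodes that send flow to a chosen node. Then $|Z|\le M/(t-1)\le t/(4KA)$.

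In each copy, the image of the largest component left by $Z$ contains at most one sink. Assign the copy to that sink, or to any sink if there is none. The nodes of the copies outside these components have total supply at most $K|Z|A/t\le1/4$, and the nodes other than sinks absorb $1/4$. Hence the numbers $a_j$ assigned to a sink sum to at most $A+1/2$. By integrality they sum to at most $A$, and so to exactly $A$. The partition therefore exists.

The gap between the two cases is $\Omega(t/s)$, which exceeds $N^{1-\gamma}$ for large $s$. □

### 7.3 Proofs for algorithms – section 4

*Proof of Lemma 6.* For a nonempty set $A\subseteq V$, let $b(A)$ be the least number of nodes whose deletion from $G[A]$ leaves components with at most $|A|/2$ nodes. The algorithm of Feige, Hajiaghayi and Lee [10] finds in polynomial time, with high probability, a set $Z_A$ of at most $\alpha\,b(A)$ nodes whose deletion leaves components with at most $3|A|/4$ nodes, where $\alpha=O(\sqrt{\log N})$. For the existence statement we take $\alpha=1$.

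Starting from $A=V$, list $Z_A$ first, and then list each component of $G[A]-Z_A$ recursively. Call the sets $A$ that occur *pieces*. The recursion has depth $O(\log N)$, each piece is an interval, and pieces of equal depth are disjoint.

Let $|Z|\le k$, and let $uv$ span $Z$. If $A$ is the smallest piece containing $u$ and $v$, then $u$ or $v$ lies in $Z_A$. Moreover $A$ meets $Z$, because it is an interval. So the number of edges spanning $Z$ is at most $\Delta\alpha\sum b(A)$, where the sum is over the pieces meeting $Z$. There are at most $k$ such pieces at each depth.

Consider $t\le\lfloor k/2\rfloor$ disjoint pieces $A_1,\dots,A_t$, and give weight $1/(t|A_j|)$ to each node of $A_j$. Some set of at most $s_k$ nodes leaves components of weight at most $1/k\le1/(2t)$. Its trace on $A_j$ leaves components of $G[A_j]$ with at most $|A_j|/2$ nodes. Hence $\sum_jb(A_j)\le s_k$. Since $k\le3\lfloor k/2\rfloor$, each depth contributes at most $3\Delta\alpha s_k$. □

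*Proof of Lemma 7.* Set $P_0=V'$. Let $P_{j+1}$ be a maximal subset of $P_j$ with pairwise distances at least $2^{j+1}$. Since $R_2<2^{h+1}$, the set $P_{h+1}$ is a single node. Give each node of $P_j$ a nearest node of $P_{j+1}$ as its parent, at distance less than $2^{j+1}$. The cell of level $j$ of a node of $P_j$ is the set of its descendants in $P_0$. They are at distance less than $2^{j+1}$ from it. Order $V'$ by a depth-first traversal of this tree. □

*Proof of Lemma 8.* We recall the argument of [8]. Draw a radius $\rho$ uniformly in $[r,2r]$, and an independent random order of $P$. Each node joins the first point of $P$ within distance $\rho$.

Sort $P$ by distance to $\{y,z\}$. The nodes $y$ and $z$ are separated only if the first point to reach one of them does not reach the other. For the $j$-th point, this confines $\rho$ to an interval of length at most $d(y,z)$. That point must also precede the $j-1$ nearer points, which has probability $1/j$. Summing over $j$ gives the bound. □

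*Proof of Lemma 9.* (i) Let $S_v$ initially contain the destination of the first token of $v$. For each link of $v$ with itself, add to $S_v$ a shortest path between the two destinations. For the link of an edge $uv$, add to $S_u$ a shortest path between the two destinations. These sets form an envelope, and each path adds at most as many nodes as the stretch of its link.

(ii) Each token is straddled by at most one link of the first kind. If the link of an edge straddles a token of the node $x$, then that edge spans $\{x\}$. □

The proofs of the two theorems share the following estimate. A *run matching* matches disjoint runs of supply tokens, in order, with disjoint runs of consecutive tokens from an ordered list of demand tokens.

**Lemma 11.** *In a run matching, the links whose two tokens lie in the same run have total stretch at most $8(h+1)W$.*

*Proof.* For $0\le j\le h$, call a supply token a *$j$-break* if the next token of its run goes to a different cell of level $j$. The cells are intervals, so the cell of level $j$ changes fewer than $k_j$ times along the list of demand tokens. Hence there are at most $k_j$ $j$-breaks.

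Consider a link inside a run, with distinct destinations. Let $j\le h$ be the highest level at which the destinations lie in different cells. They share a cell of level $j+1$, so the stretch is less than $2^{j+3}$. The link also straddles a $j$-break. By Lemma 9(ii) and Eq. (5), such links have total stretch at most $2^{j+3}(k_j+w_{k_j})\le8W$ for each $j$. □

*Proof of Theorem 1.* The lower bound is Lemma 2. For the upper bound, take the first order of Lemma 6, and match all the tokens in order, as a single run. Lemmas 11, 9 and 1 give a connected plan of size at most $n+8(h+1)W+2m$, with $W=O(\Delta\Phi\log N)$. □

*Proof of Theorem 2.* We bound in turn the lengths, the cost, the size and the running time. Note that $\delta\le1/320$ and $1/\delta=O(L/\varepsilon)$.

**Lengths.** Consider a stage with threshold $D$, and assume that all pairs of $g$ have length at most $D$. This holds at the first stage. We have $0\le i\le h$ and $2^i\le\delta D<2^{i+1}$. There are at most $k_i$ zones, each of diameter at most $8\cdot2^i$. There are at most $k_i$ cells of level $i$, each of diameter at most $4\cdot2^i$.

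After step (c), the unselected supply tokens are matched with the demand tokens that are not due. A pair altered by this step has length at most $D/2+8\delta D\le3D/4$. So the assumption holds at the next stage, and at step 3.

The solution $z'$ is integral and has at most $2k_i$ positive entries. Each shipped pair has the same zone and the same cell as some long pair, so their lengths differ by at most $12\delta D$. Consequently,

$$\text{every pair shipped at this stage has length in }[D/4,\,2D]. \tag{6}$$

**Cost.** Let $t$ be the number of long pairs of the stage. Consider two pairs of length at most $2D$ with the same zone and the same level $i$ cell. By Eq. (2), their costs differ by at most

$$\Gamma=13\,L\,(2D)^{q-1}\,\delta D.$$

Step (c) alters at most $t$ short pairs, and so raises their total cost by at most $t\Gamma$. The long pairs have total cost at least

$$\sum z_{Q,B}\,c_{Q,B}-t\Gamma\ \ge\ \sum z'_{Q,B}\,c_{Q,B}-t\Gamma,$$

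while the shipped pairs have total cost at most $\sum z'_{Q,B}c_{Q,B}+t\Gamma$. Hence the cost of all pairs, final and residual, grows during the stage by at most

$$3t\Gamma\le20\cdot8^qL\delta\cdot t\,(D/4)^q\le\frac\varepsilon2\,t\,(D/4)^q.$$

By Eqs. (1) and (6), this is at most $\varepsilon/2$ times the cost shipped at the stage. Step 3 does not raise the cost. Summing over the stages, the final matching has a cost $C$ with $C\le C_{\rm EMD}+\varepsilon C/2$. Thus $C\le(1+\varepsilon)C_{\rm EMD}$. Lemma 1, applied with $\eta$ rescaled like the supplies, adds at most $\eta$.

**Size.** Assign each link to the first stage at which one of its tokens is shipped, or to step 3 if there is no such stage. Consider a link $\tau\prec\tau'$ between tokens of $u$ and $v$, possibly with $u=v$, assigned to a stage with threshold $D$. Both tokens are residual when this stage begins. By Eq. (6), and because the thresholds decrease, both final pairs have length at most $2D$. The stretch of the link is therefore at most

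$$4D+d(p(u),p(v)).$$

Over all links, the terms $d(p(u),p(v))$ sum to $\Lambda$. We set them aside and distinguish three cases.

- *The tokens lie in different zones.* Then $uv$ is an edge of $G$. By Lemma 8, the expected number of edges of $G$ separated by the zones is at most $(1+\ln m)\Lambda/(\delta D)$. These links contribute at most $4(1+\ln m)\Lambda/\delta$ in expectation.

- *The tokens lie in the same zone, but not in the same run.* The selected tokens form an initial segment of the residual tokens of the zone, so $\tau$ is selected. The token $\tau'$ is either in a later run or unselected. In both cases the link straddles the last token of the run of $\tau$. There are at most $2k_i$ runs. By Lemma 9(ii) and Eq. (5), these links contribute at most $4D\cdot2(k_i+w_{k_i})\le8WD/2^i\le16W/\delta$.

- *The tokens lie in the same run.* Step (e) is a run matching on the ordered list of due tokens. By Lemma 11, these links have total stretch at most $8(h+1)W$.

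At step 3, all lengths are less than $1/\delta$, and fewer than $N$ pairs of nodes carry flow. So at most $|E|+N$ links assigned to this step have positive stretch. Apart from the terms set aside, they contribute at most $2(|E|+N)/\delta\le2W/\delta$.

There are $O(\log m)$ stages. The expected total stretch is therefore

$$O\Big(W\log m\,\big(\log m+1/\delta\big)+\Lambda\,\delta^{-1}\log^2m\Big).$$

We conclude by Markov's inequality, the bound $W=O(\Delta\Phi\log^{3/2}N)$, which holds with high probability, and Lemmas 9(i) and 1.

**Running time.** The matching $g$ and the final pairs of each stage are stored as integer matrices, with entries bounded by the total supply. Selection, exchange and the matching of runs use only prefix sums and minima of such entries. The remaining work consists of the constructions of Section 4.1, $O(\log m)$ transportation problems, and polynomially many shortest paths. □

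*Proof of Corollary 1.* For (i), combine Theorem 2 with Lemmas 2 and 3. For (ii), apply Theorem 2 with $\Lambda=|E|\le\Delta\Phi$, and use $\Phi\le4\sigma$. □

### 7.4 Proofs for applications – section 5

*Proof of Lemma 10.* *Treewidth.* Root a tree decomposition of width $t$. Repeatedly take a lowest bag whose subtree contains remaining weight more than $1/k$, delete the nodes of this bag, and discard the subtree. Fewer than $k$ bags are deleted, and every component left has weight at most $1/k$. So $s_k\le k(t+1)$, and Eq. (4) gives the bound.

*Planar graphs.* Lipton and Tarjan [16] proved that, for any weights of total $1$ on a planar graph, deleting $O(\sqrt{kn})$ nodes leaves components of weight at most $1/k$. Eq. (4) then gives $s_kR_k=O(m\sqrt n)$.

*Homogeneous graphs.* Fix $k$, and take $k$ nodes at pairwise distances at least $R=R_k$. Let $r$ be an integer with $1\le r<R/4$. From each of the $k$ nodes, follow a shortest path towards another one. Mark every $(2r+1)$-th node, beginning with the first, up to distance $R/4$. This marks at least $kR/(12r)$ nodes, and the balls of radius $r$ around them are disjoint. By homogeneity,

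$$\text{every ball of radius }r\text{ has at most }12\kappa rn/(kR)\text{ nodes.} \tag{7}$$

The same bound follows for real $r\in[1,R/4)$.

Now fix weights of total $1$. We delete nodes in rounds $j=0,1,\dots$, keeping a set $U_j$ with $|U_j|\le n/2^j$. It is a union of remaining components, and contains every component of weight more than $1/k$. Initially $U_0=V$. Set $r_j=R/(48\kappa2^j)$.

If $2r_j\ge1$, apply Lemma 8 with $P=V$ and $r=r_j$. Some outcome cuts at most
$$\Delta|U_j|(1+\ln n)/r_j=O(\Delta\kappa\,n\log n/R)$$
edges of $G[U_j]$. Delete one end of each. By Eq. (7), every remaining component inside $U_j$ has at most $n/(k2^{j+1})$ nodes. Fewer than $k$ of them have weight more than $1/k$, and we let $U_{j+1}$ be their union.

If $2r_j<1$, then $|U_j|<24\kappa n/R$. We delete all of $U_j$ and stop.

There are $O(\log n)$ rounds, so $s_kR_k=O(\Delta\kappa\,n\log^2n)$. □

*Proof of Corollaries 2 and 3.* Corollary 2 follows from Theorem 2 and Lemma 10, with $\Lambda=|E|=O(n)$.

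In Corollary 3, the lower bound is Lemma 4, and the upper bound $\tilde O(n/\varepsilon)$ is Corollary 2. For the upper bound $O(n^{3/2})$, take a basic optimal plan, and make the tokens of a node that share a destination consecutive. Only $O(n)$ links then have positive stretch, and each has stretch at most $2\sqrt n$. Lemmas 9(i) and 1 give $\sigma_\varepsilon\le\sigma_0=O(n^{3/2})$. □
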